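\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem*{remark}{Remark}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\FPH}{\mathtt{FPH}}
\newcommand{\PoA}{\mathsf{PoA}}
\newcommand{\amin}{a_{\min}}
\newcommand{\amax}{a_{\max}}
\newcommand{\umin}{u_{\min}}
\newcommand{\dist}{\operatorname{dist}}

\title{Many-Player Hotelling Games on Networks\\ with Multiple Line Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the fault-prone Hotelling game, $n$ servers choose locations, the roads are cut at the points of a Poisson process of rate $\lambda$, and uniformly distributed clients go to the nearest server they can still reach. Cohen and Peleg proved that on the unit segment, for $n\ge3$, a pure Nash equilibrium exists exactly when $\lambda$ is at least a threshold $\alpha_0n+O(1)$, where $\alpha_0\approx0.58813$. They left the case of networks open.

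We settle this case for sufficiently many players. Consider a connected network of total length $1$ whose shortest edge has length $1/\kappa$. If it has no leaf and $n\ge1000\kappa$, then a pure equilibrium exists for every $\lambda>0$. If it has a leaf and $n\ge10^5\kappa^2$, then a pure equilibrium exists if and only if $\lambda$ is at least a threshold, which we characterize exactly. The threshold is $\alpha_0n+O(\kappa)$, with the same $\alpha_0$ for all such networks. A requirement of order $\kappa^2$ players is unavoidable: there are stars with $n\ge\kappa^2/5000$ on which no threshold exists.
\end{abstract}

\section{Introduction}

\paragraph{Background and Motivation.}
In Hotelling's model of spatial competition~\cite{H29}, servers pick points on a street, and each is rewarded with the clients to whom it is nearest. Two servers end up side by side in the middle, three have no pure equilibrium, and with more servers the outermost ones form pairs~\cite{EL75}.

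Cohen and Peleg~\cite{CP19} studied a street that is blocked at random places, forming a Poisson process of rate $\lambda$. Their main theorem states that for $n\ge3$ players on the unit segment, a pure Nash equilibrium exists if and only if
\begin{equation}\label{eq:CP}
\lambda\ \ge\ (n+1)\alpha_0-2\ln\frac{1+\alpha_0}{2},\qquad \alpha_0\approx0.58813 .
\end{equation}
They proposed extending the analysis to networks. For networks without faults, an equilibrium is known to exist once there are enough players~\cite{P11,FS19}. In~\eqref{eq:CP}, by contrast, adding players at a fixed fault rate eventually destroys the equilibrium. One may therefore ask which of the two behaviors a faulty network follows.

Three features of the segment are lost on a network. First, a payoff is no longer determined by two neighbors, since several servers compete around an unoccupied junction and clients may take detours. Second, servers may share a location in equilibrium. Third, there is no single candidate profile to test. The players must be divided among edges and junctions in whole numbers, and the division has to change with $\lambda$.

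\paragraph{Contributions.}
We normalize the total length to $1$ and let $1/\kappa$ be the length of a shortest edge. For $n\ge30\kappa$ we describe all pure equilibria (Theorem~\ref{thm:form}). For $n\ge1000\kappa$ we show that the answer to the above question depends on whether the network has a leaf (Theorem~\ref{thm:window}). Without leaves, an equilibrium exists at every positive fault rate. With $p\ge1$ leaves and $\omega$ vertices of odd degree, there is none below
\begin{equation}\label{eq:Lambda}
\Lambda\ =\ \Big(n+\frac{\omega}{2}\Big)\alpha_0-p\ln\frac{1+\alpha_0}{2},
\end{equation}
and there is one at every rate $\lambda\ge\Lambda+400\kappa$. The segment has $p=\omega=2$, for which~\eqref{eq:Lambda} is the right side of~\eqref{eq:CP}.

Our main result (Theorem~\ref{thm:main}) is that for $n\ge10^5\kappa^2$, every network with a leaf has an exact threshold in this window, given by an explicit finite minimization. For networks with leaves, neither the linear nor the quadratic requirement on $n$ can be relaxed by more than a constant factor (Theorem~\ref{thm:tight}). Finally, for $n\ge30\kappa$ the failure-free transportation cost of every equilibrium is within a factor $9/8+O(\kappa/n)$ of the optimum (Corollary~\ref{cor:poa}).

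\paragraph{Related Work.}
Faults were introduced into the Hotelling game by Avin, Cohen, Lotker and Peleg~\cite{ACLP18}, who treated a single line fault as well as failing players. The closest work to ours is~\cite{CP19}. From it we take the fault model, the two basic payoff functions, the first-order conditions along a line, and the constant $\alpha_0$. The observation that the critical deviation is a move into the hinterland is also theirs. Cohen and Peleg subsequently considered clients with random tolerance intervals~\cite{CP19b}. That paper allows general distributions and obtains a threshold in the exponential case, but it too concerns the segment. Other models in which distant clients are lost include limited attraction~\cite{FFO16} and costly voting~\cite{WM26}.

For fault-free networks, Fournier and Scarsini~\cite{FS19}, completing an argument of P\'alv\"olgyi~\cite{P11}, proved that a pure equilibrium exists whenever $n\ge3|E|+\sum_e\lceil5\kappa\ell_e\rceil$, where $\ell_e$ is the length of the edge $e\in E$. They also proved that the price of anarchy is asymptotically at most $2$. Our use of the fact that all junctions are occupied follows their \emph{vertex property}. Their equilibria do not survive Poisson faults, as they rely on pairs of servers sharing a point inside an edge. Fournier~\cite{F19} constructs approximate equilibria for nonuniform clients, and D\"urr and Thang~\cite{DT07} study a discrete version of the game. We know of no earlier equilibrium result for Poisson line faults on a network with a junction.

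\section{The Model}

\paragraph{The Game.}
A \emph{network} $\Gamma$ is a finite connected graph in which every edge $e\in E$ is a segment of length $\ell_e>0$, with $\sum_e\ell_e=1$. Loops and parallel edges are allowed, and vertices of degree $2$ are suppressed. Thus each vertex $v$ is either a \emph{leaf} or a \emph{junction}, of degree $d_v\ge3$. An edge is \emph{pendant} if it contains a leaf, and \emph{inner} otherwise. A loop at $v$ is counted twice in $d_v$ and in sums $\sum_{e\ni v}$. Let $p$ be the number of leaves, let $\omega$ be the number of vertices of odd degree (leaves included), and let $\kappa=1/\min_e\ell_e$. Note that $|E|\le\kappa$.

In the game $\FPH(\Gamma,n,\lambda)$, each of $n$ players (servers) chooses a point $x_i\in\Gamma$. Faults then occur according to a Poisson process of rate $\lambda>0$ on $\Gamma$. Clients are spread uniformly, and each goes to the occupied point that is nearest along a fault-free path, if it can reach any. As in~\cite{FS19}, ties are split equally among the nearest occupied points, and then among the servers at each point. The payoff $u_i$ is the expected mass of the clients of $i$. A \emph{Nash equilibrium} is a profile in which no player gains by relocating. All equilibria in this paper are pure.

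We assume from now on that $\Gamma$ has a junction. This excludes only the segment, which is covered by~\eqref{eq:CP}, and the cycle, on which equal spacing is always an equilibrium (see the end of Appendix~\ref{sec:NE}).

A \emph{gap} is an interval of an edge that has occupied endpoints and no server in its interior. A \emph{hinterland} is an interval of an edge that runs from an occupied point to an unoccupied leaf and contains no other occupied point. A server bordering a hinterland is \emph{peripheral}.

Except when measuring transportation costs, \emph{we multiply all lengths and payoffs by $\lambda$}. The edge $e$ then has length $\lambda\ell_e$, and faults have rate $1$. A hinterland of length $s$ yields $\cH(s)$ to its occupied end, and a gap of length $s$ yields $\cM(s)$ to each end, where (Claim~\ref{clm:pay})
\[
\cH(s)=1-\ee^{-s},\qquad \cM(s)=1-\ee^{-s}\Big(1+\frac s2\Big).
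\]

\paragraph{Efficiency of Equilibria.}
Following~\cite{FS19,CP19}, the \emph{failure-free transportation cost} of a profile is $\int_\Gamma\min_i\dist(x_i,y)\,dy$, in the original units. When an equilibrium exists, $\PoA(\Gamma,n,\lambda)$ is the largest cost of an equilibrium divided by the least cost of a profile.

\section{Main Results}

\paragraph{Characterization of Stable Profiles.}
For $a\ge0$ put
\[
h(a)=a-\ln\frac{1+a}{2},\qquad \rho(a)=2\cM(a)-\cM(2a).
\]
A peripheral server at distance $a$ from its neighbor is locally optimal when its hinterland has length $h(a)$. We write $h_e=h$ if $e$ is pendant and $h_e=0$ if $e$ is inner. Define $\varphi(a)$ by
\begin{equation}\label{eq:phi}
2\cM(\varphi(a))=\max_{0\le t\le h(a)}\big(\cH(t)+\cM(h(a)-t)\big).
\end{equation}
That is, a server between two gaps of length $\varphi(a)$ is indifferent to entering that hinterland. The function $\varphi$ has a unique fixed point, which is the constant $\alpha_0$ of~\eqref{eq:CP} (Lemma~\ref{lem:phi}).

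An \emph{allocation} consists of positive integers $m_e$, one for each edge, and $k_v$, one for each junction, such that
\begin{equation}\label{eq:count}
\sum_e m_e-(|E|-p)+\sum_v k_v=n .
\end{equation}
The \emph{spacing} of $e$ is the solution $a_e>0$ of
\begin{equation}\label{eq:spacing}
m_ea_e+h_e(a_e)=\lambda\ell_e .
\end{equation}
It is unique, and it exists unless $e$ is pendant and $\lambda\ell_e\le\ln2$. When all spacings exist, the \emph{canonical profile} of the allocation places $k_v$ servers at each junction $v$. The remaining servers stand alone, and divide each edge $e$ into $m_e$ gaps of length $a_e$, followed by a hinterland of length $h(a_e)$ if $e$ is pendant. Let $\amin$ and $\amax$ be the extreme spacings, and let
\[
W_v=\sum_{e\ni v}\cM(a_e),\qquad \umin=\min\Big\{2\cM(\amin),\ \min_v\frac{W_v}{k_v}\Big\}.
\]

\begin{theorem}\label{thm:form}
Let $n\ge30\kappa$. A profile is a Nash equilibrium of $\FPH(\Gamma,n,\lambda)$ if and only if it is, up to renaming the players, a canonical profile with all $m_e\ge5$ that satisfies the following.
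\begin{itemize}
\item[\rm(S1)] $\umin\ge2\cM(\amax/2)$.
\item[\rm(S2)] $\umin\ge2\cM(\varphi(a_e))$ for every pendant edge $e$.
\item[\rm(S3)] $\umin\ge W_v/(k_v+1)$ for every junction $v$.
\item[\rm(S4)] $W_v\le(2k_v+1)\cM(a_e)+\rho(a_e)$ for every junction $v$ and every edge $e\ni v$.
\end{itemize}
\end{theorem}

\paragraph{Existence of Nash Equilibria.}
With $\Lambda$ as in~\eqref{eq:Lambda}, we first obtain the following dichotomy.

\begin{theorem}\label{thm:window}
Let $n\ge1000\kappa$.
\begin{itemize}
\item[\rm(a)] If $\Gamma$ has no leaf, then $\FPH(\Gamma,n,\lambda)$ has a Nash equilibrium for every $\lambda>0$.
\item[\rm(b)] If $\Gamma$ has a leaf, then $\FPH(\Gamma,n,\lambda)$ has no Nash equilibrium for $0<\lambda<\Lambda$, and has one for every $\lambda\ge\Lambda+400\kappa$.
\end{itemize}
\end{theorem}

To decide the remaining rates, call a vector $(m_e)$ of positive integers \emph{feasible at $\lambda$} if its spacings~\eqref{eq:spacing} exist and
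\[
\sum_e m_e=n+\frac\omega2-p,\qquad \amin\ge\varphi(a_e)\ \text{ for every pendant edge } e .
\]

\begin{theorem}\label{thm:main}
Let $\Gamma$ have a leaf and let $n\ge10^5\kappa^2$. For $\lambda>0$, the game $\FPH(\Gamma,n,\lambda)$ has a Nash equilibrium if and only if
\[
\lambda\ \ge\ \lambda_{\min}(\Gamma,n):=\min\{\lambda':\text{some vector is feasible at }\lambda'\}.
\]
Moreover, $\Lambda\le\lambda_{\min}(\Gamma,n)\le\Lambda+400\kappa$. Equality holds on the left exactly when $(\Lambda\ell_e-h_e(\alpha_0))/\alpha_0$ is an integer for every edge $e$.
\end{theorem}

In particular, $\lambda_{\min}(\Gamma,n)/n\to\alpha_0$ for every network with a leaf. We have not optimized the numerical constants, but the orders $\kappa$ and $\kappa^2$ in the hypotheses of Theorems~\ref{thm:window}(b) and~\ref{thm:main} are best possible.

\begin{theorem}\label{thm:tight}
\begin{itemize}
\item[\rm(a)] For every $n\ge2$ there is a tree with $n\ge\kappa/5$ on which the $n$-player game has no Nash equilibrium for any sufficiently large $\lambda$.
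\item[\rm(b)] There are stars with arbitrarily large $\kappa$, and numbers of players $n\ge\kappa^2/5000$, for which the set of rates $\lambda>0$ admitting a Nash equilibrium is not an interval.
\end{itemize}
\end{theorem}

\section{Overview of the Analysis}

The complete proofs are in Appendix~\ref{sec:analysis}. They have three stages.

\paragraph{Payoff Functions.}
Once all junctions are occupied, every payoff is expressed through $\cH$ and $\cM$. The main new fact about these functions is that $\varphi$ is an increasing contraction, with slope below $2/3$. Consequently (S2) forces all spacings in the network to be at least $\alpha_0$ as soon as there is one leaf. The contraction also shows that spacings slightly above $\alpha_0$ leave room for rounding errors.

\paragraph{Local Optimization.}
A counting argument shows that in equilibrium every edge carries many servers. If a junction were empty, then by averaging over the servers around it, one of them would gain by moving there. Conversely, a lone server at a junction cannot gain by sliding into an adjacent gap, provided these gaps differ by a factor of at most $2$. Together with concavity, these facts give Theorem~\ref{thm:form}.

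\paragraph{Global Stability.}
A junction of degree $d$ must hold at least $\lfloor d/2\rfloor$ servers. With exactly this number, and with all spacings equal to $\alpha_0$, the total length is $\Lambda$. We show that additional servers at junctions require more length than they save, which gives the lower bound. For existence, we give each edge a number of servers proportional to its length, and distribute the rest among the junctions by the Jefferson--D'Hondt apportionment rule (see~\cite{BY82}). Finally, when $n\ge10^5\kappa^2$ and $\lambda\le\Lambda+400\kappa$, each junction holds exactly $\lfloor d/2\rfloor$ servers and only (S2) matters. That condition is preserved as $\lambda$ grows within the window.

\section{Efficiency of Equilibria}

In the fault-free game the price of anarchy is asymptotically at most $2$~\cite{FS19}. Under Poisson faults, servers inside an edge no longer pair up, and a smaller bound follows.

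\begin{corollary}\label{cor:poa}
If $n\ge30\kappa$ and $\FPH(\Gamma,n,\lambda)$ has a Nash equilibrium, then
\[
\PoA(\Gamma,n,\lambda)\le\frac{n+\kappa}{n-\kappa}\Big(\frac98+\frac{32\kappa}{n-\kappa}\Big).
\]
\end{corollary}

\begin{proof}
Take an equilibrium. By (S1), $\amax\le2\amin$ and $W_v/k_v>\cM(\amax)$, so $k_v<d_v$. Since $\sum_vd_v=2|E|-p$ over the junctions, \eqref{eq:count} shows that the number of gaps is $m=\sum_em_e\ge n-\kappa$.

In the original units, the gap lengths $s$ lie in some interval $[x,2x]$ and have mean $\bar s\le1/m$. As in Kantorovich's inequality, averaging $(s-x)(2x-s)\ge0$ bounds their mean square by $3x\bar s-2x^2\le\frac98\bar s^2$. A gap costs $s^2/4$, so the gaps cost at most $9/(32m)$ in total. If there are leaves, then $a_e\ge\alpha_0$ by Lemma~\ref{lem:lower}, so $h(a_e)\le2a_e\le4\amin$. Hence each hinterland has length at most $4/m$ and costs at most $8/m^2$. The total is at most $\frac1{4m}\big(\frac98+\frac{32\kappa}m\big)$.

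Now take any profile and add servers at all vertices. This does not raise the cost, and it leaves at most $n+\kappa$ gaps of total length $1$. By the Cauchy--Schwarz inequality, the cost is at least $1/(4(n+\kappa))$.
\end{proof}

\section{Discussion}

When players are numerous, the threshold found in~\cite{CP19} is caused by dead ends. A single leaf forces a fault rate of about $\alpha_0$ per player, whatever the rest of the network looks like, while a network without leaves is stable at every rate. With fewer players the picture changes: by Theorem~\ref{thm:tight}, raising the fault rate may destroy an equilibrium, and large rates need not provide one.

Several questions remain. We do not characterize the equilibria for $n<30\kappa$, where junctions may be empty. The example in Theorem~\ref{thm:tight}(b) has a junction of large degree, so fewer players may suffice for an exact threshold on networks of bounded degree. It would also be interesting to allow fault rates that vary between edges, or faults that are correlated across a junction.

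\clearpage
\centerline{\LARGE\bf Appendix}
\appendix

\section{Analysis}\label{sec:analysis}

\subsection{Calculating Payoffs}

The following formulas are from~\cite{CP19}. We include a derivation that applies on a network.

\begin{claim}\label{clm:pay}
A hinterland of length $s$ yields $\cH(s)$ to its occupied end, and a gap of length $s$ yields $\cM(s)$ to each end.
\end{claim}

\begin{proof}
A client cannot leave the region without meeting a server, so the rest of the network is irrelevant. A client at distance $y$ from an occupied end reaches it directly with probability $\ee^{-y}$, and this integrates to $\cH(s)$. In a gap, such a client prefers the other end when $y>s/2$ and the whole gap is fault-free. This subtracts $\frac s2\ee^{-s}$.
\end{proof}

We have
\[
\cM'(s)=\tfrac12\ee^{-s}(1+s)\le\tfrac12,\qquad -\cM''(s)=\tfrac12s\ee^{-s}\le\cM'(s).
\]
Thus $\cM$ is increasing and strictly concave, with $\cM(0)=0$ and $\cM<1$. In particular, $\cM(cs)\le c\cM(s)$ for $c\ge1$. The function $\rho$ is increasing, with $\rho'\le1$ and $0<\rho(a)<\cM(a)$ for $a>0$. Finally, $h(a)=-\ln\cM'(a)$ and $h'(a)=a/(1+a)$, and $h(a)\le2a$ for $a\ge1/2$. We use these facts without further comment.

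\begin{observation}\label{obs:add}
Adding a server at an unoccupied point does not increase the payoff of any other server, and does not disconnect any client. Consequently, if an interval of length $s$ in an edge has no server in its interior, then any player obtains at least $2\cM(s/2)>\cM(s)$ by moving to its midpoint.
\end{observation}

The first statement holds for each client and each set of faults. The second follows by adding servers at the ends of the interval.

\subsection{Optimizing the Payoff Within a Region}

A server inside an interval of length $s$ with occupied ends, and with no other server in it, earns $\cM(t)+\cM(s-t)$. This is uniquely maximized at $t=s/2$. If one end is instead an unoccupied leaf, at distance $t$, the server earns $\cH(t)+\cM(s-t)$. This is strictly concave in $t$, and is stationary exactly when $\ee^{-t}=\cM'(s-t)$, that is, when $t=h(s-t)$. At such a point, with $b=s-t$, the payoff is
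\begin{equation}\label{eq:periph}
\cH(h(b))+\cM(b)=2\cM(b)+\tfrac12\ee^{-b}.
\end{equation}

\begin{lemma}\label{lem:phi}
The function $\varphi$ is well defined on $[0,\infty)$, with $\varphi(0)>0$ and
\[
\frac{a}{2(1+a)}\ \le\ \varphi'(a)\ \le\ \frac{2a}{3(1+a)} .
\]
Hence $\varphi$ has a unique fixed point $\alpha_0$, and $\varphi(a)\le a$ if and only if $a\ge\alpha_0$.
\end{lemma}

\begin{proof}
Let $b=b(a)\ge0$ solve $b+h(b)=h(a)$. The maximum in~\eqref{eq:phi} is given by~\eqref{eq:periph} and lies in $(2\cM(b),2)$. So $\varphi=\varphi(a)$ exists, $\varphi>b$, and
\begin{equation}\label{eq:phib}
\ee^{-a}(1+a)=\ee^{-2b}(1+b),\qquad \ee^{-\varphi}(2+\varphi)=\ee^{-b}\big(\tfrac32+b\big).
\end{equation}
Differentiating gives $b'\,\frac{1+2b}{1+b}=\frac a{1+a}$ and $2\cM'(\varphi)\varphi'=\ee^{-b}(\frac12+b)\,b'$. Therefore
\[
\varphi'=\frac{a}{2(1+a)}\cdot\frac{\cM'(b)}{\cM'(\varphi)} .
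\]
By~\eqref{eq:phib} and $\varphi>b$,
\[
1\ \le\ \frac{\cM'(b)}{\cM'(\varphi)}=\frac{1+b}{\frac32+b}\cdot\frac{2+\varphi}{1+\varphi}\ \le\ \frac{2+b}{\frac32+b}\ \le\ \frac43 .
\]
This proves the bounds. The function $a-\varphi(a)$ is negative at $0$ and has slope at least $1/3$, which proves the rest.
\end{proof}

Setting $\varphi=a$ in~\eqref{eq:phib} gives the two equations that define $\alpha_0$ in~\cite{CP19}. The only numerical information we need about this constant is
\[
0.58<\alpha_0<0.6,\qquad \rho(\alpha_0)>1/20,
\]
which follows from $\varphi(0.58)=0.586\ldots$, $\varphi(0.6)=0.590\ldots$ and $\rho(0.58)=0.0507\ldots$

We next consider the region around a junction.

\begin{lemma}\label{lem:junction}
Consider a star formed by a junction $v$ and initial intervals of all its $d\ge3$ branches, of lengths $s_1,\dots,s_d$ with $\max_js_j\le2\min_js_j$. Suppose that its $d$ far ends are occupied, and that apart from these ends it contains no server other than player $i$. Wherever $i$ stands in the star, the expected mass of clients of the star that choose its location is at most $\sum_j\cM(s_j)$.
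\end{lemma}

\begin{proof}
Equality holds at $v$. Let $i$ be on branch $1$, at distance $t\in(0,s_1]$ from $v$, and let $s=s_2=\min_{j\ge2}s_j$. A client of the star who chooses $x_i$ must use the direct path, since any other path passes an occupied point first.

The part of branch $1$ beyond $x_i$ yields $\cM(s_1-t)$. The path from $x_i$ to the end of branch $2$ yields at most $\cM(s+t)$, its value if the other branches were absent. A client on a branch $j\ge3$ chooses $x_i$ only if it would choose a server at $v$ and there is no fault between $v$ and $x_i$. These events are independent, so that branch yields at most $\ee^{-t}\cM(s_j)$. As $s_3\ge s$, the total exceeds $\sum_j\cM(s_j)$ by at most
\[
D(t)=\cM(s+t)-\cM(s)+\cM(s_1-t)-\cM(s_1)-(1-\ee^{-t})\cM(s).
\]
We have $D(0)=0$, and since $s_1\le2s$,
\[
D'(t)\le\cM'(s+t)-\cM'(2s-t)-\ee^{-t}\cM(s).
\]
This is negative for $t\ge s/2$. For $t<s/2$, the inequality $-\cM''\le\cM'$ gives
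\begin{align*}
\cM'(s+t)-\cM'(2s-t)&\le(s-2t)\cM'(s+t)=\tfrac12\ee^{-s-t}(s-2t)(1+s+t)\\
&\le\tfrac12\ee^{-s-t}s(1+s)\le\ee^{-s-t}\big(\ee^s-1-\tfrac s2\big)=\ee^{-t}\cM(s).
\end{align*}
Hence $D'\le0$, and so $D\le0$.
\end{proof}

\subsection{Nash Equilibria of the Game}\label{sec:NE}

Throughout this subsection $n\ge30\kappa$. The occupied interior points of an edge $e$ cut it into $N_e$ \emph{pieces}.

\begin{lemma}\label{lem:dense}
In every Nash equilibrium, $N_e\ge n/(5\kappa)\ge6$ for all $e$.
\end{lemma}

\begin{proof}
Let $g$ be the largest length of a piece. By Observation~\ref{obs:add}, every player earns more than $\cM(g)$. Adding servers at all vertices shows that the total payoff is at most $2\cM(g)\sum_eN_e$. Hence $\sum_eN_e>n/2$, and some edge $f$ has $N_f>n\ell_f/2\ge15$.

All pieces of $f$ other than the first and the last are gaps. They contain at least $(N_f-3)/2\ge2N_f/5>n\ell_f/5$ disjoint pairs of consecutive gaps, so some pair has total length $s\le5\lambda/n$. A player between these two gaps earns at most $2\cM(s/2)$, and can obtain $2\cM(g/2)$. Thus $g\le5\lambda/n$, and $N_e\ge\lambda\ell_e/g\ge n/(5\kappa)$ for every $e$.
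\end{proof}

\begin{lemma}\label{lem:occupied}
In every Nash equilibrium, all junctions are occupied.
\end{lemma}

\begin{proof}
Suppose that a junction $v$ of degree $d$ is empty. On its $j$th branch, let $y_j$ be the nearest occupied point, $t_j$ its distance from $v$ along the branch, and $s_j$ the length of the gap beyond it. These exist, and the $y_j$ are distinct, by Lemma~\ref{lem:dense}. Let $F_j$ be the expected mass that $y_j$ attracts from the star between $y_1,\dots,y_d$. The servers at $y_j$ share $F_j+\cM(s_j)$. Adding a server at $v$ shows that
\[
\sum_jF_j\ \le\ 2\sum_j\cM(t_j)\ \le\ (d-1)\sum_j\cM(t_j)=\sum_j\sum_{r\ne j}\cM(t_r).
\]
So $F_j\le\sum_{r\ne j}\cM(t_r)$ for some $j$.

If $y_j$ holds one server, then moving to $v$ gives it $\sum_{r\ne j}\cM(t_r)+\cM(t_j+s_j)$, a strict gain. Otherwise each server at $y_j$ earns at most $\max\{F_j,\cM(s_j)\}$. It can obtain $\sum_r\cM(t_r)>F_j$ at $v$, and more than $\cM(s_j)$ in the middle of the gap. Both cases contradict equilibrium.
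\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:form}]
\emph{Every equilibrium is canonical.} All junctions are occupied. No leaf is occupied, since a server there would gain by moving to the middle of its only gap. So the pieces are gaps and hinterlands.

Suppose that several servers share an interior point of an edge. The two adjacent regions yield amounts $X$ and $Y$, and at least one of them, say the first, is a gap. Each of these servers earns at most $(X+Y)/2$. It can obtain more than $X$ in the middle of the gap, and an amount arbitrarily close to $Y$ by a small step into the other region. Its equilibrium payoff is therefore greater than $X$ and at least $Y$, a contradiction.

Thus servers inside edges stand alone. By the first-order conditions, the gaps of an edge $e$ have a common length $a_e$, and its hinterland, if any, has length $h(a_e)$. The profile is canonical, and Lemma~\ref{lem:dense} gives
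\begin{equation}\label{eq:mlow}
m_e\ \ge\ N_e-1\ \ge\ \frac{n}{5\kappa}-1\ \ge\ 5 .
\end{equation}

\emph{The conditions are necessary.} A server at a junction $v$ earns $W_v/k_v$. A non-peripheral server inside $e$ earns $2\cM(a_e)$, and a peripheral one earns more, by~\eqref{eq:periph}. Hence $\umin$ is the least payoff, and it is earned by a non-peripheral player. Moving this player to the middle of a longest gap gives (S1), and moving it to the best point of a hinterland gives (S2). Moving it to $v$ gives (S3), which is trivial if the player is already there. Finally, the neighbor of $v$ on $e$ would obtain
\[
\frac{W_v-\cM(a_e)+\cM(2a_e)}{k_v+1}
\]
by moving to $v$. This is at most $2\cM(a_e)$ exactly when (S4) holds.

\emph{The conditions are sufficient.} Remove a player $i$, and consider where it may return. Suppose first that no junction is vacated. The regions are unchanged, except that if $i$ was inside an edge, its two regions merge. Within the merged region its old position is optimal, by concavity. Any other gap offers at most $2\cM(\amax/2)$, and any other hinterland, including its leaf, offers at most the corresponding $2\cM(\varphi(a_e))$. By (S1) and (S2), these are at most $u_i$. Joining a server inside an edge gives the average of two one-sided limits of the payoffs just considered, so it is not profitable. Joining a junction is covered by (S4) if $i$ was its neighbor, and by (S3) otherwise.

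Now suppose that $i$ was alone at a junction $v$, so $u_i=W_v$. The gaps at $v$ merge into a star, and moves to points outside it are handled as before. By (S1) we have $\amax\le2\amin$, so Lemma~\ref{lem:junction} applies. It rules out moves to unoccupied points of the star. It also shows that joining the server at the end of the star on $e$ gives at most $(W_v+\cM(a_e))/2\le W_v$.
\end{proof}

\begin{remark}
The first case of the sufficiency argument also shows that equal spacing is an equilibrium on a cycle, for all $n$ and $\lambda$.
\end{remark}

We record a convenient special case of the theorem.

\begin{observation}\label{obs:half}
A canonical profile with all $m_e\ge5$ and all $k_v=\lfloor d_v/2\rfloor$ is a Nash equilibrium if $\amax\le2\amin$, $\amin\ge\varphi(a_e)$ for every pendant $e$, and $W_v\le d_v\cM(\amin)+\rho(\amin)$ for every junction $v$.
\end{observation}

Indeed, here $\umin=2\cM(\amin)$, which gives (S1) and (S2). Conditions (S3) and (S4) follow from $d_v\le2k_v+1$, from $\rho\le\cM$, and from the monotonicity of $\cM$ and $\rho$.

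\subsection{Properties of Canonical Profiles}

For an allocation, put
\[
j_v=k_v-\lfloor d_v/2\rfloor,\qquad J=\sum_vj_v,\qquad \sigma=\sum_e(a_e-\alpha_0).
\]
The degrees of the junctions sum to $2|E|-p$, and $\omega-p$ of them are odd. Hence $\sum_v\lfloor d_v/2\rfloor=|E|-\omega/2$, and~\eqref{eq:count} is equivalent to
\begin{equation}\label{eq:summ}
\sum_em_e=n+\frac\omega2-p-J .
\end{equation}
Since $\Lambda=(n+\omega/2-p)\alpha_0+p\,h(\alpha_0)$, summing~\eqref{eq:spacing} over the edges gives
\begin{equation}\label{eq:slack}
\lambda-\Lambda=\sum_e\Big[m_e(a_e-\alpha_0)+h_e(a_e)-h_e(\alpha_0)\Big]-\alpha_0J .
\end{equation}

\begin{lemma}\label{lem:lower}
Let $\Gamma$ have a leaf and let $n\ge30\kappa$. Every Nash equilibrium satisfies
\[
\amin\ge\alpha_0,\qquad j_v\ge0\ \text{ for all } v,\qquad \alpha_0J\le2\sigma,\qquad \lambda-\Lambda\ge\frac{n\sigma}{10\kappa}\ge0 .
\]
\end{lemma}

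\begin{proof}
Let $f$ be a pendant edge. By (S2), $\amin\ge\varphi(a_f)\ge\varphi(\amin)$, so $\amin\ge\alpha_0$ by Lemma~\ref{lem:phi}. Applying (S2) again gives $\umin\ge2\cM(\alpha_0)$.

Let $e$ have the smallest spacing among the edges at $v$. By (S4),
\[
d_v\cM(a_e)\le W_v<(2k_v+2)\cM(a_e).
\]
Thus $d_v\le2k_v+1$, that is, $j_v\ge0$. Next,
\[
2k_v\cM(\alpha_0)\ \le\ W_v\ \le\ \sum_{e\ni v}\frac{a_e}{\alpha_0}\,\cM(\alpha_0),
\]
so $\sum_{e\ni v}(a_e-\alpha_0)\ge(2k_v-d_v)\alpha_0\ge(2j_v-1)\alpha_0$. This sum is also nonnegative, so it is at least $j_v\alpha_0$. Summing over $v$ gives $2\sigma\ge\alpha_0J$. Finally, \eqref{eq:slack} and~\eqref{eq:mlow} yield
\[
\lambda-\Lambda\ \ge\ \Big(\frac n{5\kappa}-3\Big)\sigma\ \ge\ \frac{n\sigma}{10\kappa}.\qedhere
\]
\end{proof}

\subsection{Existence of a Nash Equilibrium}

\begin{lemma}\label{lem:exist}
Let $n\ge1000\kappa$. A Nash equilibrium exists in each of the following cases:
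\[
\text{\rm(i)}\ \ \lambda\ge\alpha_0n+400\kappa;\qquad\qquad \text{\rm(ii)}\ \ p=0\ \text{ and }\ 0<\lambda\le n .
\]
\end{lemma}

\begin{proof}
Define
\[
z=\frac{\lambda}{n+4\kappa},\qquad \varepsilon=\frac{6\kappa}{n-2\kappa}<\frac1{100},\qquad \mu=\cM(z),\qquad \eta=\frac{\cM((1+\varepsilon)z)}{\mu}-1\in(0,\varepsilon].
\]
In case (i),
\begin{equation}\label{eq:room}
(1-65\varepsilon)z\ge\alpha_0,
\end{equation}
because
\[
\frac{n+4\kappa}{1-65\varepsilon}=n+4\kappa+390\kappa\,\frac{n+4\kappa}{n-392\kappa}\le n+649\kappa
\]
and $649\alpha_0<400$. Let
\[
c=\frac{2(1-20\eta)}{1+\eta}\ \text{ in case (i)},\qquad c=\frac{3}{2(1+\eta)}\ \text{ in case (ii)}.
\]
In both cases $1\le c\le c(1+\eta)\le2$. We will place $K=\sum_v\lfloor d_v/c\rfloor$ servers at the junctions.

\emph{The edges.} Let $m=n+|E|-p-K$. Since $0\le K\le2|E|-p$, we have $|m-n|\le\kappa$. Round each $m\ell_e$ up or down to an integer $m_e$ so that $\sum_em_e=m$. Then
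\[
|m_e-n\ell_e|\le\kappa\ell_e+1\le2\kappa\ell_e,
\]
and in particular $m_e\ge5$. Pendant edges occur only in case (i), where $z\ge\alpha_0$. So in both cases $h_e(z)\le2z$, and
\[
m_ez+h_e(z)\le(n+4\kappa)\ell_ez=\lambda\ell_e .
\]
The spacings therefore exist, and
\[
z\le a_e\le\frac{\lambda}{n-2\kappa}=(1+\varepsilon)z,\qquad d_v\mu\le W_v\le(1+\eta)d_v\mu .
\]

\emph{The junctions.} Select the $K$ largest of the quotients $W_v/j$, over all junctions $v$ and integers $j\ge1$, breaking ties arbitrarily. Let $k_v$ be the number selected from $v$. The $K$ quotients with $j\le d_v/c$ are at least $c\mu$, and all others are below $c(1+\eta)\mu$. Hence every selected quotient is at least $c\mu$, and every unselected one is below $c(1+\eta)\mu$. In particular,
\begin{equation}\label{eq:unsel}
\frac{W_v}{k_v+1}<c(1+\eta)\mu\le2\mu .
\end{equation}
This implies $d_v\le2k_v+1$, so $k_v\ge1$ and we have an allocation. It satisfies $\umin\ge c\mu$. Condition (S3) follows from~\eqref{eq:unsel} and the fact that no unselected quotient exceeds a selected one.

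\emph{Case (i).} Let $y=(1-21\varepsilon)z$. Using $c\ge2(1-21\eta)$, and then concavity twice,
\[
\umin\ \ge\ 2\mu-42\eta\mu\ \ge\ 2\cM(z)-42\varepsilon z\cM'(z)\ \ge\ 2\cM(y).
\]
We have $y\ge\amax/2$, which gives (S1). By Lemma~\ref{lem:phi} and~\eqref{eq:room},
\[
\varphi(\amax)\le\tfrac13\alpha_0+\tfrac23\amax\le\tfrac13(1-65\varepsilon)z+\tfrac23(1+\varepsilon)z=y,
\]
which gives (S2). For (S4), if $40\eta(k_v+1)\ge1$, then~\eqref{eq:unsel} gives
\[
W_v<2(1-20\eta)(k_v+1)\mu\le(2k_v+1)\mu .
\]
Otherwise $\eta d_v<2\eta(k_v+1)<1/20$, and
\[
W_v\le d_v\mu+\eta d_v\mu<(2k_v+1)\mu+\rho(\alpha_0).
\]
Since $a_e\ge z\ge\alpha_0$, (S4) holds either way.

\emph{Case (ii).} Condition (S2) is vacuous. As $z\le1$, we have $\mu\ge z\cM(1)>0.44z$. Since $c>1.4$,
\[
\umin\ge c\mu>0.6z>\amax/2\ge2\cM(\amax/2),
\]
which is (S1). Finally, \eqref{eq:unsel} and $k_v\ge1$ give $W_v<\frac32(k_v+1)\mu\le(2k_v+1)\mu$, which implies (S4).

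In both cases the canonical profile is an equilibrium by Theorem~\ref{thm:form}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Since $\alpha_0n+400\kappa\le n$, the two cases of Lemma~\ref{lem:exist} cover all $\lambda>0$ when $p=0$. This proves (a). Part (b) follows from Lemma~\ref{lem:lower}, Lemma~\ref{lem:exist}(i) and $\Lambda\ge\alpha_0n$.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Lambda^+=\Lambda+400\kappa$.

\emph{Step 1: a preliminary estimate.} Suppose that $\lambda\le\Lambda^+$, that $\sum_em_e=n+\omega/2-p$, and that $\amin\ge\alpha_0$. The last two conditions hold for every feasible vector, by Lemma~\ref{lem:phi}. By~\eqref{eq:summ}, taking $k_v=\lfloor d_v/2\rfloor$ gives an allocation with $J=0$. The brackets in~\eqref{eq:slack} are nonnegative, so $\lambda\ge\Lambda$ and each bracket is at most $400\kappa$. The bracket of $e$ equals $\lambda\ell_e-m_e\alpha_0-h_e(\alpha_0)$. As $\lambda\ell_e\ge\alpha_0n/\kappa$ and $h(\alpha_0)<1$, we get
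\begin{equation}\label{eq:tightwin}
m_e\ge\frac n\kappa-802\kappa\ge10^4\kappa,\qquad\text{and hence}\qquad \sigma\le\frac{400\kappa}{10^4\kappa}=\frac1{25}.
\end{equation}
In particular, all spacings lie in $[1/2,2/3]$.

\emph{Step 2: for $\lambda\le\Lambda^+$, an equilibrium exists if and only if some vector is feasible.} In an equilibrium, Lemma~\ref{lem:lower} gives $\sigma\le4000\kappa^2/n\le1/25$ and $0\le\alpha_0J\le2/25$. So the integer $J$ is zero, and $(m_e)$ is feasible by~\eqref{eq:summ} and (S2).

Conversely, let $(m_e)$ be feasible and take $k_v=\lfloor d_v/2\rfloor$. By Step~1, $\amax\le2\amin$. Since $\cM'\le1/2$ and an edge is counted at most twice at $v$,
\[
W_v\le d_v\cM(\alpha_0)+\sigma\le d_v\cM(\amin)+\rho(\amin).
\]
The canonical profile is an equilibrium by Observation~\ref{obs:half}.

\emph{Step 3: a vector that is feasible at $\lambda_1\le\Lambda^+$ is feasible throughout $[\lambda_1,\Lambda^+]$.} The spacings increase with $\lambda$, so Step~1 applies on the whole interval. Differentiating~\eqref{eq:spacing} gives
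\begin{equation}\label{eq:deriv}
\lambda\frac{da_e}{d\lambda}=\frac{m_ea_e+h_e(a_e)}{m_e+h_e'(a_e)} ,
\end{equation}
which lies in $[2/5,1]$ by~\eqref{eq:tightwin}. By Lemma~\ref{lem:phi}, $\varphi'(a_e)\le4/15<2/5$. Hence $a_f-\varphi(a_e)$ increases with $\lambda$ for all edges $e$ and $f$, and feasibility is preserved.

To conclude, consider the set of rates $\lambda\le\Lambda^+$ at which some vector is feasible. It lies in $[\Lambda,\Lambda^+]$ by Step~1, and it contains $\Lambda^+$ by Theorem~\ref{thm:window} and Step~2. It is closed, because there are finitely many vectors and their spacings exist and are continuous on $[\Lambda,\Lambda^+]$. By Step~3 it is an interval $[\lambda_{\min},\Lambda^+]$. Step~2 and Theorem~\ref{thm:window} now give the stated equivalence.

Finally, by~\eqref{eq:slack}, a vector with the required sum is feasible at $\Lambda$ exactly when all its spacings equal $\alpha_0$. This means $m_e=(\Lambda\ell_e-h_e(\alpha_0))/\alpha_0$ for every $e$. These numbers are positive and have the required sum, so only their integrality is in question.
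\end{proof}

\subsection{Necessity of the Bounds on the Number of Players}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(a)]
Take a path $v_1,w,v_2,v_3,\dots,v_n$. Before normalization, give the two edges at $w$ length $1$. Choose the other lengths in $[1,2]$, one at a time, so that the midpoint of $v_i$ and $v_j$ is not a vertex unless $\{i,j\}=\{1,2\}$. Each choice has to avoid only finitely many values. Attach pendant edges of length $1$ so that $w$ has degree $3$ and each $v_i$ has degree $4$. There are $2n+3$ pendant edges, so $\kappa\le4n+1\le5n$.

Fix this tree, and suppose that equilibria exist along a sequence $\lambda\to\infty$. Let $R=\lambda/(2\kappa)$ be half the length of a shortest edge. A server at $x$ earns at most
\[
U(x)=\int_\Gamma\ee^{-\dist(x,y)}\,dy .
\]
Clients at distance at least $R$ contribute at most $\lambda\ee^{-R}=o(1)$ to this integral. So if the vertex nearest to $x$ has degree $d$ and is at distance $t$, then
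\[
U(x)\le2+(d-2)\ee^{-t}+o(1).
\]
On the other hand, for each player some $v_j$ has no other player at distance less than $R$. By Observation~\ref{obs:add}, the player can obtain $4\cM(R)=4-o(1)$ there. Hence every player is within distance $o(1)$ of some $v_j$. The players within distance $r=o(1)$ of the same $v_j$ earn at most $\ee^rU(v_j)\le4+o(1)$ together. So there is exactly one near each $v_j$, and we call it player $j$. By the choice of lengths, the midpoint of two players is not a vertex, except that the midpoint of $x_1$ and $x_2$ may be $w$.

Fix a player $i$. For a client $y$, let $T(y)$ be the set of servers strictly closer to $y$ than $x_i$ is. If no server ties with $i$ at $y$, then by inclusion--exclusion $y$ chooses $i$ with probability
\[
\sum_{S\subseteq T(y)}(-1)^{|S|}\,\ee^{-L(y,x_i,S)},
\]
where $L(y,x_i,S)$ is the length of the subtree spanned by $y$, $x_i$ and the servers in $S$. The term $S=\emptyset$ integrates to $U(x_i)$. Every other term is at most $\ee^{-R}$, and changes by at most $\delta\ee^{-R}$ when $x_i$ moves a small distance $\delta$.

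Suppose first that $w$ is not the midpoint of $x_1$ and $x_2$. Then $x_i\ne v_i$ for some $i\in\{1,2\}$. Move this player a sufficiently small distance $\delta$ toward $v_i$. No midpoint meets a vertex, so ties have measure zero and $T(y)$ changes only on a set of measure at most $n\delta$. Hence $u_i-U(x_i)$ changes by $o(1)\delta$. The player approaches three branches at $v_i$ and recedes from one, so $U(x_i)$ increases by $(2-o(1))\delta$. The move is profitable.

Suppose instead that $w$ is the midpoint, and move player $1$ a distance $\delta$ toward $w$. For fixed $\lambda$, its income from outside the pendant edge at $w$ changes by $O(\delta)$. On that edge it now takes all the clients connected to both $x_1$ and $x_2$, whom it previously shared. This gain is bounded below by a positive amount independent of $\delta$, so a small move is again profitable. Both cases contradict equilibrium.
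\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(b)]
Let $q$ be a large integer, let $D=4800$, and let $d=Dq+1$. We first choose $A>\alpha_0$ and $a=\varphi(A)\in(\alpha_0,A)$ such that
\begin{equation}\label{eq:tuned}
(d-1)\big(\cM(A)-\cM(a)\big)=\rho(a).
\end{equation}
At $A=\alpha_0$ the left side is zero. At $A=\alpha_0+9/(Dq)$ it exceeds $1>\rho(a)$, since $A-\varphi(A)\ge(A-\alpha_0)/3$ and $\cM'>1/3$ on $[0,1]$. So there is a solution with $A-\alpha_0<9/(Dq)$.

Take a star with $d-1$ \emph{short} edges of length $qA+h(A)$ and one \emph{long} edge of length $2qa+h(a)$. Let $\lambda^*$ be its total length, and normalize it to obtain $\Gamma$. Put $m_e=q$ on the short edges, $m_e=2q$ on the long edge, and $k=(d-1)/2$ at the center. This is an allocation for $n=(d+1)q+k$ players, and its spacings at $\lambda^*$ are $A$ and $a$. We have $d\le\kappa\le d+1$, so for large $q$,
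\[
n\ \ge\ \kappa q\ \ge\ \max\{1000\kappa,\ \kappa^2/5000\}.
\]
By~\eqref{eq:tuned} and Observation~\ref{obs:half}, the canonical profile is an equilibrium at $\lambda^*$, and (S4) holds with equality for the long edge. By Theorem~\ref{thm:window}, equilibria also exist for all large $\lambda$. It remains to show that there is none for $\lambda$ slightly larger than $\lambda^*$.

Suppose there is one, with numbers $m_e'$, spacings $a_e'$ and $\sigma'=\sum_e(a_e'-\alpha_0)$. By~\eqref{eq:slack} and $h'\le1$,
\[
\lambda^*-\Lambda\le\sum_e(m_e+1)(A-\alpha_0)<\frac{18n}{Dq}.
\]
The strict bound persists for $\lambda$ close to $\lambda^*$, so Lemma~\ref{lem:lower} gives $\sigma'<180\kappa/(Dq)<200$. Similarly, for every edge,
\[
0<\lambda\ell_e-m_e\alpha_0-h(\alpha_0)<27/D<\alpha_0 .
\]
If $m_e'>m_e$, the upper bound forces $a_e'<\alpha_0$, contradicting Lemma~\ref{lem:lower}. If $m_e'<m_e$, the lower bound gives $(m_e'+1)(a_e'-\alpha_0)\ge\alpha_0$, so $a_e'\ge\alpha_0+1/(4q)$. Since $\varphi'\ge1/6$ on $[\alpha_0,\infty)$, condition (S2) then makes every spacing at least $\alpha_0+1/(24q)$. This gives $\sigma'>D/24=200$, again a contradiction. Thus $m_e'=m_e$ for all $e$, and the center holds $k$ servers.

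We finish by showing that this allocation violates (S4). Write $A(\lambda)$ and $a(\lambda)$ for its spacings, and let
\[
\tau(s)=h(s)-sh'(s)=\frac{s}{1+s}+\ln\frac{2}{1+s}.
\]
By~\eqref{eq:deriv}, at $\lambda^*$,
\[
\lambda\frac{d}{d\lambda}\big(\cM(A)-\cM(a)\big)=\big[A\cM'(A)-a\cM'(a)\big]+\frac{\cM'(A)\tau(A)}{q+h'(A)}-\frac{\cM'(a)\tau(a)}{2q+h'(a)} .
\]
The bracket is nonnegative, because $s\cM'(s)$ increases on $[0,1]$. As $q\to\infty$, the last two terms together, multiplied by $d-1=Dq$, tend to $D\cM'(\alpha_0)\tau(\alpha_0)/2>D/18$. On the other hand, $\lambda\frac{d}{d\lambda}\rho(a)\le1$. So for large $q$, the left side of~\eqref{eq:tuned} exceeds the right side for all $\lambda$ slightly larger than $\lambda^*$. This is a violation of (S4) on the long edge.
\end{proof}

\end{document}
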